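\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\a{{\mathbf a}}\def\b{{\mathbf b}}\def\c{{\mathbf c}}\def\e{{\mathbf e}}
\def\g{{\mathbf g}}\def\p{{\mathbf p}}\def\rr{{\mathbf r}}\def\s{{\mathbf s}}
\def\t{{\mathbf t}}\def\u{{\mathbf u}}\def\v{{\mathbf v}}\def\w{{\mathbf w}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\newcommand{\R}{\mathcal R}\newcommand{\mA}{\mathcal A}\newcommand{\mK}{\mathcal K}
\newcommand{\mL}{\mathcal L}\newcommand{\mU}{\mathcal U}\newcommand{\mV}{\mathcal V}
\newcommand{\mX}{\mathcal X}\newcommand{\reals}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\oG}{\overline G}\newcommand{\oL}{\overline\Lambda}
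\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\spn}{span}

\title{The Trade-off Between Weak Proximal and Subgradient Calls\\ in Nonsmooth Composite Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsmooth composite convex minimization under $\alpha$-quadratic growth, when the regularizer is available only through a \textit{weak proximal oracle} (WPO). Let $G$ bound the subgradients on an initial sublevel set, let $\oG\ge G$ bound them on a neighborhood of that set, and put $\Lambda=G^2/(\alpha\epsilon)$ and $\oL=\oG^2/(\alpha\epsilon)$. Garber recently reached error $\epsilon$ with about $\Lambda$ WPO calls and $\oL$ subgradient calls, whereas exact proximal access requires only $O(\Lambda)$ calls of each kind. We show that the dependence on $\oG$ cannot be improved without squaring the number of WPO calls. For large $\Lambda$ and in sufficiently high dimension, every deterministic or randomized method with $W$ WPO calls and $S$ subgradient calls, made at arbitrary points, needs $W/\Lambda^2+S/\oL=\Omega(1)$. This holds even for a strongly convex objective and a nearest-vertex oracle. We also give a method with $O(\Lambda^2)$ WPO calls and $O(\Lambda)$ subgradient calls, assuming that the sublevel set allows five times the initial error. Under this normalization the dimension-free total complexity is $\Theta(\min\{\Lambda^2,\oL\})$. Up to constants, every budget that suffices for a deterministic method dominates $(\Lambda,\oL)$ or $(\Lambda^2,\Lambda)$.
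\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{eq:prob}
\min_{\x\in\reals^n}\{F(\x):=f(\x)+\R(\x)\},
\end{align}
where $f:\reals^n\to\reals$ is convex and $\R$ is proper, closed and convex. We denote the nonempty set of minimizers by $\mX^*$, the optimal value by $F^*$, and the error by $h(\x):=F(\x)-F^*$. We assume quadratic growth: $h(\x)\ge\frac\alpha2\dist(\x,\mX^*)^2$ for some $\alpha>0$ and all $\x$. A \textit{first-order call}, or subgradient call, returns the value and one subgradient of $f$ at any point of $\reals^n$. The only access to $\R$ is the following oracle \cite{GK19,Garber26}.

\begin{definition}[weak proximal oracle]\label{def:wpo}
Given $\y\in\reals^n$ and $\lambda>0$, a WPO returns a point $\v=\mA(\y,\lambda)\in\dom(\R)$ with
\[
\R(\v)+\lambda\norm{\v-\y}^2\le\R(\x^*)+\lambda\norm{\x^*-\y}^2\qquad\text{for all }\x^*\in\mX^*.
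\]
\end{definition}

When the minimizers are sparse or have low rank, such an oracle can be much cheaper than the proximal map. A truncated SVD may replace a full one, for example \cite{AHHL17,Garber26}. Our lower bounds hold for a stronger oracle, taken from \cite{Garber26}.

\begin{definition}[$k$-fold sparse projection]\label{def:spo}
Let $\R$ be the indicator of a compact convex set $\mK$, and let the minimizer be a vertex (extreme point) of $\mK$. A $k$-fold sparse projection oracle returns a point nearest to its input among the convex combinations of at most $k$ vertices. It is a WPO for every $k\ge1$. For $k=1$ it returns a nearest vertex, and for $k=\infty$ it is the Euclidean projection.
\end{definition}

Garber's analysis of the nonsmooth case involves two subgradient bounds. The method is given $\x_{\rm in}\in\dom(\R)$ and a bound $\Delta_0$ on $h(\x_{\rm in})$. Set
\[
\mL_0:=\{\x:h(\x)\le\Delta_0\},\qquad D_0:=\sqrt{2\Delta_0/\alpha},\qquad \mU_0:=\{\x:\dist(\x,\mL_0)\le D_0\}.
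\]

\begin{definition}[nonsmooth instances]\label{def:class}
For $0<G\le\oG$, the class $\mathcal P(\alpha,G,\oG)$ consists of the instances above, in any dimension and with any WPO, such that $h(\x_{\rm in})\le\Delta_0/5$ and all subgradients of $f$ have norm at most $G$ on $\mL_0$ and at most $\oG$ on $\mU_0$.
\end{definition}

The factor $5$ is our only addition to the assumptions of \cite{Garber26}. It leaves room for iterates whose error is not monotone. Methods know $\alpha,G,\oG,\Delta_0$ and the target error $\epsilon$. We write
\[
\Lambda:=\frac{G^2}{\alpha\epsilon},\qquad \oL:=\frac{\oG^2}{\alpha\epsilon}.
\]

Up to doubly logarithmic terms, the method of \cite[Theorem 8]{Garber26} makes $O(\Lambda)$ WPO calls and $O(\oL)$ subgradient calls. The same paper shows that the first count is optimal for deterministic methods, and it leaves the second without a matching lower bound. The constant $\oG$ enters because the method evaluates $f$ at infeasible points, where $f$ may be arbitrarily steeper than on $\mL_0$. With an exact proximal oracle, $O(\Lambda)$ calls of each kind suffice and $\oG$ plays no role. This leads to the question:
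\begin{center}
\textit{Can a WPO-based method avoid paying for the steepness of $f$ outside the feasible set, and at what cost in WPO calls?}
\end{center}

We show that it can, and that the cost is quadratic. For large $\Lambda$, a method that solves all of $\mathcal P(\alpha,G,\oG)$ with $W$ WPO calls and $S$ subgradient calls must satisfy
\begin{align}\label{eq:main}
\frac{W}{\Lambda^2}+\frac{S}{\oL}=\Omega(1).
\end{align}
This holds for randomized methods, with no logarithmic loss and no restriction on where they query. Garber's subgradient count is therefore optimal for every method that makes $o(\Lambda^2)$ WPO calls. Conversely, we give a method with $W=O(\Lambda^2)$ and $S=O(\Lambda)$. Raising $W$ above order $\Lambda$ thus saves no more than a constant factor in $S$ until $W$ has order $\Lambda^2$, and at that point the dependence on $\oG$ disappears.

The total number of calls is consequently $\Theta(\min\{\Lambda^2,\oL\})$, while the previous lower bound was of order $\Lambda$. In the nonsmooth case, weakening the proximal oracle can therefore square the complexity of the plain proximal subgradient method. The smooth case has no such trade-off: there our method attains the accelerated gradient count while keeping the known WPO count. Table~\ref{tab:main} lists the bounds.

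\begin{table}[t]
\centering\small
\caption{Dimension-free bounds on the numbers $W$ of calls for $\R$ and $S$ of first-order calls. The nonsmooth rows concern $\mathcal P(\alpha,G,\oG)$ with $\Lambda$ large ($\Lambda/k$ large in the first row). In the smooth rows, $\kappa=\beta/\alpha$ and factors $\log(1/\epsilon)$ are omitted.}
\label{tab:main}
\vspace{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Regime&Result&Oracle&Bound\\
\midrule
Nonsmooth&Deterministic lower \cite{Garber26}&$k$-fold&$W=\Omega(\Lambda/k)$\\
&Randomized lower \cite{Garber26}&$1$-fold&$W=\Omega(\Lambda/\log\Lambda)$\\
&Deterministic lower (\textbf{new})&$k$-fold&$\min\{k,\Lambda\}W/\Lambda^2+S/\oL=\Omega(1)$\\
&Randomized lower (\textbf{new})&$1$-fold&$W/\Lambda^2+S/\oL=\Omega(1)$\\
&Upper (\cite{Garber26} and Lemma~\ref{lem:warm})&WPO&$W=O(\Lambda)$, $S=O(\oL)$\\
&Upper (\textbf{new})&WPO&$W=O(\Lambda^2)$, $S=O(\Lambda)$\\
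\midrule
Smooth&Upper \cite{AHHL17,Garber26}&WPO&$W=O(\kappa)$, $S=O(\kappa)$\\
&Upper (\textbf{new})&WPO&$W=O(\kappa)$, $S=O(\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

Infeasible queries are also the device behind the methods MOPES and MOLES \cite{MOPES} and the method of Asgari and Neely \cite{AN22}, on which Garber's algorithm builds. The authors of \cite{MOPES} note that $f$ may be steep just outside the feasible set, and that in principle it can be replaced by a $G$-Lipschitz extension. Our bounds show that the oracles cannot simulate this extension cheaply. The lower bounds of \cite{Jaggi13,Lan13,NY83,Garber26} charge for only one of the two oracles. Since either count can be made $O(\Lambda)$ on its own, no such bound can give \eqref{eq:main}.

The closest lower bounds we know concern online learning with a linear optimization oracle, where Aggarwal \cite{Aggarwal26} and Sinha \cite{Sinha26} prove that $T^{3/4}$ regret is unavoidable with one call per round. Aggarwal's instance consists of phases, each of which forces the learner to collect many new vertices. Ours shares this structure. In the online model, however, the protocol dictates the order in which losses are revealed. Here a single convex function, which can be queried anywhere, has to enforce the order. We achieve this by making the two oracles return two kinds of noisy copies of the same hidden vectors.

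On the algorithmic side, solving the proximal subproblems of an outer method by Frank--Wolfe steps is the idea of conditional gradient sliding \cite{LZ16}. It was applied to the subgradient method in \cite[Appendix B.2]{MOPES}, and to sparse problems under complementarity conditions in \cite{Garber25}. We carry it over to an oracle that competes only with $\mX^*$, without evaluating $\R$ or bounding $\dom(\R)$.

\subsection{Organization of the paper}
Section~\ref{sec:det} builds the hard instance and treats deterministic methods for every $k$ (Theorem~\ref{thm:det}). Section~\ref{sec:rand} treats randomized methods for $k=1$ (Theorem~\ref{thm:rand}). Section~\ref{sec:upper} proves the upper bounds (Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth}) and combines the results in Corollary~\ref{cor:region}.

\section{Deterministic Lower Bounds}\label{sec:det}
In this section and the next, $\R$ is an indicator and $f$ is strongly convex. A method may perform arbitrary computations. It is stopped if it tries to exceed $W$ sparse projections or $S$ first-order calls.

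The instance hides $N\approx\Lambda$ unit vectors $\u_1,\dots,\u_N$, which have to be found in order. A sparse projection reveals a copy of the current $\u_i$ with noise of squared norm about $N$. A first-order call reveals a copy with noise of squared norm about $m\approx\oG^2/G^2$. Approximating $\u_i$ then takes about $N$ copies of the first kind or $m$ copies of the second. The copies of the second kind are long subgradients, and they occur only at infeasible points.

\subsection{The resisting construction}
Fix integers $N\ge5$, $m\ge1$ and $d\ge3N+m$. In $\reals^n$ take a unit vector $\e_0$ and $d$-dimensional subspaces $E_1,\dots,E_{N+1}$, all mutually orthogonal. Let $P_i$ be the orthogonal projector onto $E_i$, and let $P_{>i}:=P_{i+1}+\dots+P_{N+1}$.

For $i\in[N]$ put $J_i:=3N-2i+1$, so that $N<J_i<3N$. In $E_i$ choose orthonormal vectors $\c_{i,0},\u_i$ and two regular simplices centered at the origin. The first has $J_i$ vertices of squared norm $J_i-1$, and the second has $m$ vertices of squared norm $m-1$. Their spans are orthogonal to each other and to $\c_{i,0},\u_i$. Translating the two simplices by $\u_i$ gives vectors $\w_{i,1},\dots,\w_{i,J_i}$ and $\c_{i,1},\dots,\c_{i,m}$. Each family has average $\u_i$ and is orthogonal to $\c_{i,0}$, and for indices $j,j',l,l'\ge1$,
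\begin{align}\label{eq:gram}
\ip{\w_{i,j}}{\w_{i,j'}}=J_i\,\mathbf 1_{j=j'},\qquad
\ip{\c_{i,l}}{\c_{i,l'}}=m\,\mathbf 1_{l=l'},\qquad
\ip{\w_{i,j}}{\c_{i,l}}=1.
\end{align}
Choose $\rr\in E_{N+1}$ with $\norm\rr^2=N$. Let $R:=\sqrt{3N}$ and $\a_i:=\sum_{i'\le i}(\c_{i',0}+\u_{i'})$, and define
\[
\s_0:=R\e_0,\qquad \s_{i,j}:=\a_{i-1}+\c_{i,0}+\w_{i,j},\qquad \s^*:=\a_N+\rr.
\]
These $2N^2+2$ points form the vertex set $\mV$. We order them with $\s_0$ first, then the $\s_{i,j}$ lexicographically, and the target $\s^*$ last. We call $\s_{i,1},\dots,\s_{i,J_i}$ the vertices of \textit{phase} $i$. All vertices have norm $R$, and the components of any two vertices in a given $E_i$ have a nonnegative inner product. The vertices of phase $i$ have average $\a_i$, and $\norm{\a_i}^2=2i$. Every vertex $\t$ after phase $i$ satisfies $\t=\a_i+P_{>i}\t$. As in \cite{Garber26}, later vertices thus share a common prefix.

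To define the objective, let $\tau:=1/(25RN(m+1))$ and $\tau_{i,l}:=\tau\big((N-i+1)(m+1)-l\big)$ for $i\in[N]$ and $0\le l\le m$. In lexicographic order these numbers decrease from $1/(25R)$ to $\tau$ in steps of $\tau$. Set
\begin{align}
\psi_{i,l}(\y)&:=\tfrac12\norm{P_i\y}-\ip{\c_{i,l}}{\y}+\tau_{i,l}\norm\y,\qquad
\psi_*(\y):=-\frac{\ip\rr\y}{4N},\nonumber\\
f(\y)&:=\max\Big\{\max_{i,l}\psi_{i,l}(\y),\ \psi_*(\y)\Big\}+\frac{\norm\y^2}{96N}.\label{eq:f}
\end{align}
The function $f$ is $\frac1{48N}$-strongly convex. Order its pieces lexicographically, with $\psi_*$ last. The first-order oracle differentiates the first maximal piece and the quadratic term, using the zero subgradient for a norm whose argument vanishes.

The next lemma allows small perturbations of the vertices, which we need in Section~\ref{sec:rand}. Put $\zeta:=\tau/(8\sqrt m)$.

\begin{lemma}\label{lem:instance}
Let $\mV'\supseteq\mV$ be a compact subset of the sphere of radius $R$. Suppose every point of $\mV'\setminus\{\s^*\}$ is within distance $\zeta$ of $\mV\setminus\{\s^*\}$, and let $\mK=\conv(\mV')$. Then:
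\begin{enumerate}
\item[(i)] $\s^*$ is the unique minimizer of $f$ over $\mK$, with $f(\s^*)=-7/32$ and $f(\s_0)-f(\s^*)=0.29$;
\item[(ii)] all subgradients of $f$ at points of $\mK$ have norm at most $2$;
\item[(iii)] all subgradients of $f$ on the ball of radius $19\sqrt N$ have norm at most $2\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\psi_{i,l}(\s^*)\le\frac{\sqrt2}2-1+\frac1{25}<-\frac14=\psi_*(\s^*)$. Hence $f(\s^*)=-\frac14+\frac1{32}$, and $\g^*:=-\rr/(4N)+\s^*/(48N)$ is a subgradient at $\s^*$. For $\s\in\mV\setminus\{\s^*\}$,
\[
\ip{\g^*}{\s-\s^*}=\frac14+\frac{\ip{\s^*}{\s}-3N}{48N}\ge\frac3{16}.
\]
Since $\norm{\g^*}\le1$ and $\zeta<3/16$, this inner product is positive on $\mV'\setminus\{\s^*\}$. So $\s^*$ is optimal, and it is unique by strong convexity. Finally, $f(\s_0)=\frac1{25}+\frac1{32}$.

(ii) Write $\x\in\mK$ as $\x'+\boldsymbol\xi$ with $\x'\in\conv(\mV)$ and $\norm{\boldsymbol\xi}\le\zeta$. The $E_i$-component of a vertex is $0$, $\c_{i,0}+\w_{i,j}$ or $\c_{i,0}+\u_i$. By \eqref{eq:gram}, it follows that $\ip{\c_{i,l}-\c_{i,0}}{\x'}=0$ for all $i,l$. Also $\ip{\c_{1,0}+\e_0/R}{\x'}=1$, which gives $\norm{\x'}\ge1/\sqrt2$ and $\norm\x\ge1/2$. For $l\ge1$ we obtain
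\[
\psi_{i,0}(\x)-\psi_{i,l}(\x)=\ip{\c_{i,l}-\c_{i,0}}{\boldsymbol\xi}+l\tau\norm\x\ge-2\sqrt m\,\zeta+\frac\tau2>0.
\]
Only $\psi_*$ and the pieces $\psi_{i,0}$ can therefore be maximal at $\x$. Every subgradient at $\x$ has norm at most $\frac12+1+\frac1{25}+\frac R{48N}\le2$.

(iii) On this ball the norm is at most $\frac12+\sqrt m+\frac1{25}+\frac{19}{48\sqrt N}\le2\sqrt m$.
\end{proof}

We track the progress of a method by a \textit{state} $\sigma=(i,p,q)$, where $0\le p\le N/5$ and $0\le q<m$. The initial state is $(1,0,0)$. A first-order call increases $q$ by one, and a $k$-fold projection increases $p$ by $k$. If this takes $p$ or $q$ out of its range, phase $i$ is completed and the state becomes $(i+1,0,0)$.

A completed phase contains at least $m$ first-order calls or at least $N/(5\min\{k,N\})$ projections. Consequently $i\le N$ throughout the run, provided that
\begin{align}\label{eq:budget}
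\frac{5\min\{k,N\}\,W}{N^2}+\frac S{Nm}<1.
\end{align}
With a state we associate the subspace
\[
H_\sigma:=\spn\{\e_0\}\oplus E_1\oplus\dots\oplus E_{i-1}\oplus\spn\{\c_{i,0},\dots,\c_{i,q},\w_{i,1},\dots,\w_{i,p}\}
\]
and its orthogonal projector $\Pi_\sigma$. These subspaces grow along a run. By \eqref{eq:gram},
\begin{align}\label{eq:same}
\Pi_\sigma\c_{i,l}\text{ is the same for all }l>q,\qquad \Pi_\sigma\w_{i,j}\text{ is the same for all }j>p.
\end{align}
Let $\Gamma:=R+2\sqrt m$. We call $\y$ \textit{$\delta$-blind} in state $\sigma$ if
\begin{align}\label{eq:blind}
\Gamma\norm{P_{>i}\y}\le\delta\norm\y
\quad\text{and}\quad
|\ip{\y}{\b-\Pi_\sigma\b}|\le\delta\norm\y\ \text{ for all }\b\in\{\c_{i,l}\}_l\cup\{\w_{i,j}\}_j.
\end{align}

\begin{lemma}\label{lem:fo}
Let $\y$ be $\delta$-blind in state $\sigma=(i,p,q)$, with $\delta<\tau/2$. Then the first maximal piece at $\y$ is not later than $\psi_{i,q+1}$, and $f(\y)-f(\s^*)>1/5$.
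\end{lemma}

\begin{proof}
Both claims are clear for $\y=0$, so let $\y\ne0$. We first show that
\begin{align}\label{eq:half}
\norm{\Pi_\sigma\c_{i,q+1}}\le\tfrac12.
\end{align}
This projection lies in $H_\sigma\cap E_i$. Take any $\z=b_0\c_{i,0}+\sum_{j=1}^pa_j\w_{i,j}+\sum_{l=1}^qb_l\c_{i,l}$ in that space, and put $A=\sum_{j=1}^pa_j$ and $B=\sum_{l=1}^qb_l$. Then $\ip\z{\c_{i,q+1}}=A$. Since $5p\le J_i$ and $q\le m$, \eqref{eq:gram} and the Cauchy--Schwarz inequality give
\[
\norm\z^2\ge J_i\sum_{j=1}^pa_j^2+m\sum_{l=1}^qb_l^2+2AB\ge5A^2+B^2+2AB\ge4A^2,
\]
which proves \eqref{eq:half}.

It follows that $\ip{\c_{i,q+1}}\y\le\frac12\norm{P_i\y}+\delta\norm\y$, and so
\[
\psi_{i,q+1}(\y)\ge(\tau_{i,q+1}-\delta)\norm\y.
\]
For $i'>i$, the first part of \eqref{eq:blind} gives $\psi_{i',l}(\y)\le(\delta+\tau_{i',l})\norm\y$ and $\psi_*(\y)\le\delta\norm\y$. These pieces are smaller than $\psi_{i,q+1}(\y)$ because $2\delta<\tau$. For $l>q+1$, \eqref{eq:same} and \eqref{eq:blind} give $\psi_{i,q+1}(\y)-\psi_{i,l}(\y)\ge(\tau-2\delta)\norm\y>0$. This proves the first claim.

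For the second claim,
\[
f(\y)\ge\psi_*(\y)+\frac{\norm\y^2}{96N}\ge-\frac{\delta\norm\y}{4\sqrt N}+\frac{\norm\y^2}{96N}\ge-\frac32\delta^2.
\]
Since $\delta<1/10$, we have $\frac7{32}-\frac32\delta^2>\frac15$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\y$ be $0$-blind in state $(i,p,q)$. Some $k$-fold sparse projection of $\y$ with respect to $\mV$ uses no vertex later than $\s_{i,\min\{p+k,J_i\}}$.
\end{lemma}

\begin{proof}
Write a $k$-fold sparse projection as $\x=\x'+\sum_\nu\lambda_\nu\t_\nu$. Here the $\t_\nu$ are its vertices after phase $i$, and $\x'$ collects the other terms. Both $\y$ and $\x'$ are annihilated by $P_{>i}$. The vectors $P_{>i}\t_\nu$ have squared norm $3N-2i$ and nonnegative inner products. Therefore
\[
\norm{\y-\x}^2\ge\Big\lVert\y-\x'-\sum_\nu\lambda_\nu\a_i\Big\rVert^2+(3N-2i)\sum_\nu\lambda_\nu^2.
\]
As in Maurey's sampling argument \cite{Pisier81}, replace each $\t_\nu$ by an independent, uniformly random vertex of phase $i$. Such a vertex has mean $\a_i$ and variance $3N-2i$. The expected squared distance from $\y$ to the new point is thus exactly the right-hand side above. Some outcome is therefore a $k$-fold sparse projection with no vertex after phase $i$.

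By \eqref{eq:same}, the vertices $\s_{i,j}$ with $j>p$ have the same inner product with $\y$. Permuting them also preserves the Gram matrix of the vertices up to phase $i$. We can therefore relabel those in use as $\s_{i,p+1},\s_{i,p+2},\dots$ without changing the distance to $\y$.
\end{proof}

For an orthogonal matrix $U$ with $U\e_0=\e_0$, the \textit{rotated instance} has objective $f(U^\top\cdot)$, vertex set $U\mV$ and starting point $\s_0$.

\begin{theorem}[Deterministic geometric lower bound]\label{thm:detgeo}
Let $1\le k\le\infty$, $d=3N+m$ and $n=2+(N+1)d+N^2+Nm$. For every deterministic method whose budgets satisfy \eqref{eq:budget}, there are a rotated instance and a tie-breaking rule for the $k$-fold oracle such that the output $\widehat\x$ satisfies $f(U^\top\widehat\x)-f(\s^*)>1/5$.
\end{theorem}

\begin{proof}
Let $H:=\spn\{\e_0\}\oplus E_1\oplus\dots\oplus E_{N+1}$. We build $U$ during the run, so that in state $\sigma$ it has been defined as an isometry on $H_\sigma$. On $H_{(1,0,0)}$ it is the identity.

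When a call moves the state from $\sigma$ to $\sigma'$, we extend $U$ to $H_{\sigma'}$. We choose the image of $H_{\sigma'}\cap H_\sigma^\perp$ orthogonal to $UH_\sigma$ and to all inputs so far, including the current one. After the last call we treat $\widehat\x$ as one more input and extend $U$ to $H$ in the same way. We then complete $U$ to an orthogonal matrix. All these extensions exist because there are at most $W+S+1\le n-\dim H$ inputs.

An input $\y$ made in state $\sigma$ is then orthogonal to $U(H\cap H_\sigma^\perp)$, whatever the later choices are. So $U^\top\y$ is $0$-blind in state $\sigma$, and its component in $H$ is known at the time of the call. This component and $\norm\y$ determine the values of all pieces and the distances to all convex combinations of vertices.

By Lemma~\ref{lem:fo}, the answer to a first-order call lies in $\spn\{\y\}+UH_{\sigma'}$. By Lemma~\ref{lem:proj}, a projection call has a correct answer in $UH_{\sigma'}$. Both answers can thus be given using only the part of $U$ already defined. A repeated projection input receives its earlier answer, so the answers agree with a single tie-breaking rule.

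The constructed run is therefore the run of the method on the final instance. Since $U^\top\widehat\x$ is $0$-blind in the final state, Lemma~\ref{lem:fo} completes the proof.
\end{proof}

\subsection{The deterministic lower bound}
\begin{theorem}\label{thm:det}
There is a universal constant $c_0>0$ with the following property. Let $0<G\le\oG$, $\Lambda\ge6000$ and $1\le k\le\infty$. Consider a deterministic method with at most $W$ $k$-fold sparse projections and $S$ first-order calls, where
\begin{align}\label{eq:tradeoff}
\frac{\min\{k,\Lambda\}\,W}{\Lambda^2}+\frac S\oL\le c_0.
\end{align}
Then its error exceeds $\epsilon$ on some instance of $\mathcal P(\alpha,G,\oG)$ in dimension $O(\Lambda^2+\oL)$. In this instance $\R$ is the indicator of a polytope and the unique minimizer is a vertex. The objective is $\alpha$-strongly convex, and its subgradients have norm at most $G$ on the whole polytope.
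\end{theorem}

\begin{proof}
Take $N=\lfloor\Lambda/1200\rfloor\ge5$ and $m=\lfloor\oG^2/G^2\rfloor$. Then $\Lambda/1440\le N\le\Lambda$ and $Nm\ge\oL/2880$. For a small enough $c_0$, \eqref{eq:tradeoff} therefore implies \eqref{eq:budget}.

Give the instance of Theorem~\ref{thm:detgeo} the bound $\Delta_0=3$. Then $D_0=\sqrt{288N}$, and $\mU_0$ lies in the ball of radius $R+D_0<19\sqrt N$. By Lemma~\ref{lem:instance}, the instance belongs to $\mathcal P(\frac1{48N},2,2\sqrt m)$.

Now multiply distances by $b:=G/(96\alpha N)$ and function values by $Gb/2$. Subgradients are multiplied by $G/2$, so their bounds become $G$ and $G\sqrt m\le\oG$. The strong convexity parameter becomes $G/(96Nb)=\alpha$. An infeasible output has infinite error, and a feasible one has error greater than
\[
\frac15\cdot\frac{Gb}2=\frac{G^2}{960\,\alpha N}\ge\frac54\epsilon.\qedhere
\]
\end{proof}

\begin{remark}[exact projections]
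For $k=\infty$, the theorem shows that a deterministic method with $o(\Lambda)$ Euclidean projections needs $\Omega(\oL)$ subgradient calls. Saving projections over the projected subgradient method, as MOPES \cite{MOPES} does, thus requires paying for the Lipschitz constant outside the feasible set. We do not claim that the dependence on $k$ in \eqref{eq:tradeoff} is optimal for intermediate $k$.
\end{remark}

\section{Randomized Lower Bounds}\label{sec:rand}
We now take $k=1$ and consider measurable randomized methods that respect their budgets for every value of their random bits. We use a random rotation, the usual substitute for a resisting oracle \cite{WS17}. Inputs are then only approximately blind. Lemma~\ref{lem:fo} already allows for this, but Lemma~\ref{lem:proj} relies on exact ties. To remove the ties we enlarge each vertex to a small spherical cap, with larger caps for earlier vertices. This adapts the use of spheres of vertices in \cite[Section 3]{Garber26}.

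\subsection{The randomized construction}
Let $\theta:=\zeta/(R(2N^2+1))$ and $\delta:=\theta^2/4$. Note that $\delta<\tau/2$ and $\delta<1-\cos\theta$. For $\s\in\mV$, let $\theta_\s$ be $\theta$ times the number of vertices after $\s$. Define
\[
\mV':=\bigcup_{\s\in\mV}\{\x:\norm\x=R,\ \angle(\x,\s)\le\theta_\s\}.
\]
The cap of $\s^*$ is a single point and $R\theta_\s\le\zeta$, so Lemma~\ref{lem:instance} applies. Because $\mV'$ lies on a sphere, it is exactly the vertex set of its convex hull.

On input $\y\ne0$, the oracle \textit{selects} the first $\s\in\mV$ that minimizes $\angle(\y,\s)-\theta_\s$. It returns a point of that cap nearest to $\y$, chosen by a fixed measurable rule that depends only on $\y$, $\s$ and $\theta_\s$. On input $0$ it selects and returns $\s_0$. The angle between $\y$ and the cap of $\s$ is $\max\{0,\angle(\y,\s)-\theta_\s\}$, so this is a $1$-fold sparse projection oracle. Rotated instances now have vertex set $U\mV'$, and the same rule is applied to the rotated caps.

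\begin{lemma}\label{lem:cap}
If $\y$ is $\delta$-blind in state $(i,p,q)$, then the selected vertex is not later than $\s_{i,p+1}$.
\end{lemma}

\begin{proof}
Assume $\y\ne0$, and let $\s$ maximize $\ip\y\cdot$ over $\s_{i,1},\dots,\s_{i,p+1}$. By \eqref{eq:same} and \eqref{eq:blind}, every vertex of phase $i$ has inner product at most $\ip\y\s+2\delta\norm\y$ with $\y$. The same bound holds for their average $\a_i$. A vertex $\t$ after phase $i$ equals $\a_i+P_{>i}\t$, and $\ip\y{P_{>i}\t}\le\delta\norm\y$.

Hence every $\t$ later than $\s_{i,p+1}$ satisfies $\ip\y\t\le\ip\y\s+3\delta\norm\y$. As $R\ge3$, this gives
\[
\cos\angle(\y,\t)-\cos\angle(\y,\s)\le\delta<1-\cos\theta.
\]
On any interval of length $\theta$ in $[0,\pi]$, the cosine decreases by at least $1-\cos\theta$. So $\angle(\y,\t)>\angle(\y,\s)-\theta$. Since $\theta_\s\ge\theta_\t+\theta$, the vertex $\t$ is not selected.
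\end{proof}

\begin{theorem}[Randomized geometric lower bound]\label{thm:randgeo}
There are $d$ and $n$, polynomial in $N$ and $m$, for which the following holds. For every randomized method whose budgets satisfy \eqref{eq:budget} with $k=1$, there is a fixed rotated instance on which $f(U^\top\widehat\x)-f(\s^*)>1/5$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
Fix the random bits of the method. Draw $U$ from the Haar measure on the orthogonal matrices that fix $\e_0$. Define a \textit{restricted run} as follows. In state $(i,p,q)$, a first-order call is answered as if all pieces after $\psi_{i,q+1}$ were absent. A projection call is answered as if all caps after that of $\s_{i,p+1}$ were absent. We regard the output as a last input.

Call an input $\y$ \textit{bad} if $U^\top\y$ is not $\delta$-blind in the current state. Suppose the restricted run has no bad input. By Lemmas~\ref{lem:fo} and~\ref{lem:cap} it then coincides with the true run, and its output satisfies the required inequality. It remains to bound the probability of a bad input.

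Fix an index $t$ and a state $\sigma=(i,p,q)$. Let $\mathcal E$ be the event that the restricted run makes its $t$th input $\y_t$ in state $\sigma$. Let $\mathcal G_\sigma$ be the group of orthogonal matrices that fix $H_\sigma$ pointwise and map $E_i$ onto itself. On $\mathcal E$, the first $t-1$ answers depend on $U$ only through its restriction to $H_\sigma$ and the subspace $UE_i$. By induction over the calls, replacing $U$ by $UQ$ with $Q\in\mathcal G_\sigma$ changes neither the occurrence of $\mathcal E$ nor, on $\mathcal E$, the input $\y_t$.

Let $Q$ be Haar distributed on $\mathcal G_\sigma$ and independent of $U$. Then $UQ$ has the same law as $U$, and so
\begin{align}\label{eq:sym}
\Pr\{\mathcal E,\ \y_t\text{ is bad}\}\le\Pr\{\mathcal E\}\cdot\sup_{\z}\ \Pr_Q\{Q^\top\z\text{ is not $\delta$-blind in }\sigma\}.
\end{align}

Fix $\z$. There are at most $3N+m$ vectors $\b$ in \eqref{eq:blind}. For each, $Q(\b-\Pi_\sigma\b)$ is uniform on a sphere of radius at most $\Gamma$ in $E_i\cap H_\sigma^\perp$, a space of dimension at least $d-N-m$. Similarly, the component of $Q^\top\z$ orthogonal to $\e_0,E_1,\dots,E_i$ is uniform on a sphere in a space of dimension at least $n-1-Nd$. Thus
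\[
\E\ip{Q^\top\z}{\b-\Pi_\sigma\b}^2\le\frac{\Gamma^2\norm\z^2}{d-N-m},\qquad
\E\norm{P_{>i}Q^\top\z}^2\le\frac{Nd\,\norm\z^2}{n-1-Nd}.
\]
By Markov's inequality, the supremum in \eqref{eq:sym} is at most
\[
\eta:=\frac{\Gamma^2}{\delta^2}\left(\frac{3N+m}{d-N-m}+\frac{Nd}{n-1-Nd}\right).
\]
Summing \eqref{eq:sym} over $\sigma$ and $t$ bounds the probability of a bad input by $(N^2+Nm+1)\eta$. Choose first $d$ and then $n$ so that this is at most $1/10$. Polynomial values suffice, because $\Gamma$ and $1/\delta$ are polynomially bounded in $N$ and $m$.

The bound holds for every value of the random bits. By Fubini's theorem, some fixed $U$ satisfies it when the probability is taken over those bits.
\end{proof}

\subsection{The randomized lower bound}
\begin{theorem}\label{thm:rand}
Let $0<G\le\oG$ and $\Lambda\ge6000$, and let $c_0$ be as in Theorem~\ref{thm:det}. Consider a randomized method with at most $W$ $1$-fold sparse projections and $S$ first-order calls, where $W/\Lambda^2+S/\oL\le c_0$. There is an instance of $\mathcal P(\alpha,G,\oG)$, in dimension polynomial in $\oL$, on which its error exceeds $5\epsilon/4$ with probability at least $9/10$. In particular, its expected error exceeds $\epsilon$. In this instance $\R$ is the indicator of a compact convex set and the unique minimizer is a vertex. The objective is $\alpha$-strongly convex, and its subgradients have norm at most $G$ on the whole set.
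\end{theorem}

\begin{proof}
Use the parameters and the scaling from the proof of Theorem~\ref{thm:det}, with Theorem~\ref{thm:randgeo} in place of Theorem~\ref{thm:detgeo}. Lemma~\ref{lem:instance}, applied to $\mV'$, gives the stated properties.
\end{proof}

\begin{remark}[linear optimization oracles]
All our vertices have equal norm, so returning a nearest vertex is the same as maximizing a linear function. Theorem~\ref{thm:rand}, and Theorem~\ref{thm:det} with $k=1$, therefore also hold for methods based on a linear optimization oracle.
\end{remark}

\begin{remark}[the classical bound]\label{rem:classical}
The bound $S=\Omega(\Lambda)$ \cite{NY83,WS17} holds within $\mathcal P(\alpha,G,\oG)$ for every $W$. To see this, take $m=1$ and let the feasible set be the ball of radius $R$. On this ball $f\ge\psi_*\ge-\sqrt3/4$, so the initial error is below $3/5$. By Lemma~\ref{lem:instance}(iii), the instance with $\Delta_0=3$ belongs to $\mathcal P(\frac1{48N},2,2)$. The ball contains $\s^*$, and a method can project onto it without any oracle. Theorems~\ref{thm:detgeo} and~\ref{thm:randgeo} with $W=0$ then give $S\ge N$ after scaling.
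\end{remark}

\section{WPO-based Upper Bounds}\label{sec:upper}
We return to the general problem \eqref{eq:prob}. The regularizer is arbitrary, minimizers need not be unique, and $\mA$ is any WPO.

\subsection{Restoring the three-point inequality}
Let $\phi(\x):=\R(\x)+\lambda\norm{\x-\y}^2$. The exact proximal point $\p$ satisfies $\phi(\p)+\lambda\norm{\p-\x^*}^2\le\phi(\x^*)$, whereas a WPO guarantees only $\phi(\p)\le\phi(\x^*)$. Algorithm~\ref{alg:boost} uses $B$ calls to recover all but an $O(1/B)$ fraction of the missing term, at a second point $\z$. Inner loops that return two points in this way go back to gradient sliding \cite{Lan16}.

\begin{algorithm}[t]
\caption{$\textsc{Boost}(\y,\lambda,B)$}\label{alg:boost}
\begin{algorithmic}[1]
\State $\p\gets\mA(\y,\lambda)$, \ $\z\gets\p$, \ $a\gets0$
\For{$s=2,\dots,B$}
\State $\gamma\gets(1-a)/2$, \ $\v\gets\mA\big((\y-(1-\gamma)\p)/\gamma,\ \gamma\lambda\big)$
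\State $\z\gets(a\z+\gamma\p)/(1-\gamma)$
\State $\p\gets(1-\gamma)\p+\gamma\v$, \ $a\gets(1-\gamma)^2$
\EndFor
\State \Return $(\p,\z)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:boost}
Algorithm~\ref{alg:boost} makes $B$ WPO calls and returns $\p,\z\in\dom(\R)$ such that, for all $\x^*\in\mX^*$,
\[
\phi(\p)+\Big(1-\frac4{B+3}\Big)\lambda\norm{\z-\x^*}^2\le\phi(\x^*)\qquad\text{and}\qquad\phi(\z)\le\phi(\x^*).
\]
\end{lemma}

\begin{proof}
We show by induction that $\phi(\p)+a\lambda\norm{\z-\x^*}^2\le\phi(\x^*)$. Initially this is Definition~\ref{def:wpo}. In a pass of the loop, the function $\phi(\x)-(1-\gamma)\lambda\norm{\x-\p}^2$ differs by a constant from the proximal objective submitted to $\mA$. Hence
\[
\phi(\v)-(1-\gamma)\lambda\norm{\v-\p}^2\le\phi(\x^*)-(1-\gamma)\lambda\norm{\x^*-\p}^2.
\]
Mark updated values by $+$. Strong convexity of $\phi$, this inequality and the induction hypothesis give
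\begin{align*}
\phi(\p^+)&\le(1-\gamma)\phi(\p)+\gamma\phi(\v)-\gamma(1-\gamma)\lambda\norm{\v-\p}^2\\
&\le\phi(\x^*)-(1-\gamma)\lambda\big(a\norm{\z-\x^*}^2+\gamma\norm{\p-\x^*}^2\big)\\
&\le\phi(\x^*)-(1-\gamma)^2\lambda\norm{\z^+-\x^*}^2.
\end{align*}
The last step uses $a+\gamma=1-\gamma$ and convexity. This completes the induction.

The deficit $e=1-a$ starts at $1$ and satisfies $e^+=e-e^2/4$. So $1/e^+\ge1/e+1/4$, and at the end $e\le4/(B+3)$. Finally, $\z$ is a convex combination of the successive points $\p$, each of which satisfies $\phi(\p)\le\phi(\x^*)$.
\end{proof}

Algorithm~\ref{alg:stage} inserts this procedure into the standard accelerated scheme \cite{Tseng08}. As in \cite{Nesterov15}, one scheme serves both regimes. The coefficients $\mu_t$ decrease slowly in order to absorb the loss in Lemma~\ref{lem:boost}.

\begin{algorithm}[t]
\caption{One stage with feasible first-order calls}\label{alg:stage}
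\begin{algorithmic}[1]
\Require $\x_0\in\dom(\R)$, integer $T\ge1$, $A_0\ge0$, weights $b_0,\dots,b_{T-1}>0$, $\mu>0$
\State $\z_0\gets\x_0$
\For{$t=0,\dots,T-1$}
\State $A_{t+1}\gets A_t+b_t$, \ $\theta_t\gets b_t/A_{t+1}$, \ $\mu_t\gets\mu(2-t/T)$
\State $\y_t\gets(1-\theta_t)\x_t+\theta_t\z_t$, \ obtain $\g_t\in\partial f(\y_t)$
\State $(\p_t,\z_{t+1})\gets\textsc{Boost}\big(\z_t-b_t\g_t/(2\mu_t),\ \mu_t/b_t,\ 8T\big)$
\State $\x_{t+1}\gets(1-\theta_t)\x_t+\theta_t\p_t$
\EndFor
\State \Return $\x_T$
\end{algorithmic}
\end{algorithm}

A stage makes $T$ first-order calls and $8T^2$ WPO calls, and $\x_t,\y_t,\z_t,\p_t$ all lie in $\dom(\R)$. Let $\x^*$ be the minimizer nearest to $\x_0$, set $\mu_T:=\mu$, and define
\[
d_t:=\norm{\z_t-\x^*},\qquad \Phi_t:=A_th(\x_t)+\mu_td_t^2,\qquad \ell_t(\x):=f(\y_t)+\ip{\g_t}{\x-\y_t}.
\]

\begin{lemma}\label{lem:potential}
For $0\le t<T$,
\[
\Phi_{t+1}\le\Phi_t+A_{t+1}\big(f(\x_{t+1})-\ell_t(\x_{t+1})\big)-\mu_t\norm{\p_t-\z_t}^2.
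\]
\end{lemma}

\begin{proof}
We have $(1-\frac4{8T+3})\mu_t\ge\mu_t-\frac\mu T=\mu_{t+1}$. Lemma~\ref{lem:boost} and $\ell_t\le f$ therefore give
\[
b_t(\ell_t+\R)(\p_t)+\mu_t\norm{\p_t-\z_t}^2+\mu_{t+1}d_{t+1}^2\le b_tF^*+\mu_td_t^2.
\]
By convexity, $A_{t+1}(\ell_t+\R)(\x_{t+1})\le A_tF(\x_t)+b_t(\ell_t+\R)(\p_t)$. Adding the two inequalities proves the claim.
\end{proof}

\subsection{The smooth case}
\begin{theorem}\label{thm:smooth}
Suppose $f$ is differentiable and its gradient is $\beta$-Lipschitz on $\dom(\R)$, with $\beta\ge\alpha$. Run Algorithm~\ref{alg:stage} with $T=\lceil4\sqrt{\beta/\alpha}\,\rceil$, $A_0=0$, $b_t=t+1$ and $\mu=\beta$. Then $h(\x_T)\le h(\x_0)/2$. For $\epsilon\le\Delta_0/2$, restarting therefore reaches error $\epsilon$ with $O(\sqrt{\beta/\alpha}\,\log(\Delta_0/\epsilon))$ gradient calls and $O((\beta/\alpha)\log(\Delta_0/\epsilon))$ WPO calls.
\end{theorem}

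\begin{proof}
We have $\x_{t+1}-\y_t=\theta_t(\p_t-\z_t)$ and $A_{t+1}\theta_t^2\le2$. By smoothness, the middle term in Lemma~\ref{lem:potential} is at most $\beta\norm{\p_t-\z_t}^2$. Since $\mu_t\ge\beta$, the potential does not increase. Quadratic growth then gives $\frac{T^2}2h(\x_T)\le\Phi_0=2\beta d_0^2\le\frac{4\beta}\alpha h(\x_0)$.
\end{proof}

\subsection{The nonsmooth case}
Here the subgradients are bounded only on $\mL_0$, so we must show that the first-order calls stay in that set. The next two lemmas use a continuity argument along a segment, as in \cite[Lemma 3]{Garber26}.

\begin{lemma}\label{lem:segment}
Let $\x,\u\in\dom(\R)$, $\x^*\in\mX^*$ and $\theta\in[0,1]$. Let $M\ge0$ satisfy $G\norm{\u-\x^*}+\R(\u)-\R(\x^*)\le M$. If $(1-\theta)h(\x)+\theta M<\Delta_0$, then $(1-\theta)\x+\theta\u\in\mL_0$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $\x(s):=(1-\theta)\x+\theta((1-s)\x^*+s\u)$ and
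\[
\omega(s):=f(\x(s))+(1-\theta)\R(\x)+\theta\big((1-s)\R(\x^*)+s\R(\u)\big)-F^*.
\]
The function $\omega$ is continuous, $\omega(s)\ge h(\x(s))$, and $\omega(0)\le(1-\theta)h(\x)<\Delta_0$. Suppose that $\omega(s)=\Delta_0$ for some $s$. Then $\x(s)\in\mL_0$, so $f(\x(s))-f(\x(0))\le G\theta s\norm{\u-\x^*}$. This gives $\omega(s)\le\omega(0)+\theta sM<\Delta_0$, a contradiction. Hence $\omega(1)<\Delta_0$.
\end{proof}

A single WPO call removes the dependence on the initial error. A similar preprocessing step with the exact proximal map appears in \cite[Appendix C.2]{Zhang26}.

\begin{lemma}\label{lem:warm}
If $\Delta_0>50G^2/\alpha$, then $\v:=\mA(\x_{\rm in},G/(4D_0))$ satisfies $h(\v)\le50G^2/\alpha$.
\end{lemma}

\begin{proof}
Put $\lambda=G/(4D_0)$ and $r=\norm{\v-\x_{\rm in}}$. Let $\x_0^*$ be the minimizer nearest to $\x_{\rm in}$, so that $\norm{\x_0^*-\x_{\rm in}}\le D_0$. By optimality, $\R$ has a subgradient of norm at most $G$ at $\x_0^*$. Definition~\ref{def:wpo} then yields
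\[
\lambda(r^2-D_0^2)\le\R(\x_0^*)-\R(\v)\le G(r+D_0),
\]
and hence $\lambda r\le5G/4$. Now let $\x^*$ be the minimizer nearest to $\v$, and let $\rho=\norm{\v-\x^*}$. Since $\rho\le r+D_0$, we have $\lambda\rho\le3G/2$. A second use of Definition~\ref{def:wpo} gives
\[
\R(\v)-\R(\x^*)\le\lambda\big((r+\rho)^2-r^2\big)\le4G\rho.
\]
For $s\in[0,1]$, the point $\v_s:=\x^*+s(\v-\x^*)$ is at distance $s\rho$ from $\mX^*$. If $\v_s\in\mL_0$, then $h(\v_s)\le5Gs\rho\le5G\sqrt{2h(\v_s)/\alpha}$, and so $h(\v_s)\le50G^2/\alpha$. The function $s\mapsto h(\v_s)$ is continuous and vanishes at $0$. It therefore cannot reach $\Delta_0$, and the bound holds at $s=1$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $h(\x_0)\le\Delta$ with $0<\Delta\le\Delta_0/5$. Run Algorithm~\ref{alg:stage} with $T=\lceil256G^2/(\alpha\Delta)\rceil$, $A_0=T/2$, $b_t=1$ and $\mu=\alpha T/32$. Then every $\y_t$ lies in $\mL_0$, and $h(\x_T)\le\Delta/2$.
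\end{lemma}

\begin{proof}
Quadratic growth gives $\Phi_0\le T\Delta/2+T\Delta/8$, and the choice of $T$ gives $TG^2/\mu\le T\Delta/8$. Thus $\Phi_0+TG^2/\mu\le\overline\Phi:=3T\Delta/4$. We prove by induction that $\Phi_t\le\Phi_0+tG^2/\mu$ and, for $t<T$, that $\y_t\in\mL_0$. Both hold for $t=0$.

Assume both for some $t<T$, so that $\norm{\g_t}\le G$. For $\u\in\{\p_t,\z_{t+1}\}$, Lemma~\ref{lem:boost} gives
\[
\R(\u)-\R(\x^*)\le\ip{\g_t}{\x^*-\u}+\mu_td_t^2-\mu_t\norm{\u-\z_t}^2.
\]
Using $\norm{\u-\x^*}\le d_t+\norm{\u-\z_t}$ and Young's inequality, we get
\begin{align*}
G\norm{\u-\x^*}+\R(\u)-\R(\x^*)
&\le2Gd_t+\mu_td_t^2+2G\norm{\u-\z_t}-\mu_t\norm{\u-\z_t}^2\\
&\le2\mu_td_t^2+2G^2/\mu\le2\overline\Phi.
\end{align*}
Apply Lemma~\ref{lem:segment} to $\x_t$ and $\p_t$ with $M=2\overline\Phi$. Its hypothesis holds because
\begin{align}\label{eq:inside}
(1-\theta_t)h(\x_t)+\theta_tM=\frac{A_th(\x_t)+2\overline\Phi}{A_{t+1}}\le\frac{3\overline\Phi}{A_0}=\frac92\Delta<\Delta_0.
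\end{align}
So $\x_{t+1}\in\mL_0$. With both $\y_t$ and $\x_{t+1}$ in $\mL_0$,
\[
A_{t+1}\big(f(\x_{t+1})-\ell_t(\x_{t+1})\big)\le2GA_{t+1}\norm{\x_{t+1}-\y_t}=2G\norm{\p_t-\z_t}.
\]
Lemma~\ref{lem:potential} now gives $\Phi_{t+1}\le\Phi_t+G^2/\mu$. If $t+1<T$, then \eqref{eq:inside} also holds with $t+1$ in place of $t$. Lemma~\ref{lem:segment}, applied to $\x_{t+1}$ and $\z_{t+1}$, shows that $\y_{t+1}\in\mL_0$. This completes the induction.

Finally, $h(\x_T)\le\overline\Phi/A_T=\Delta/2$.
\end{proof}

\begin{theorem}\label{thm:nonsmooth}
Let $\Lambda\ge1$. On every instance of $\mathcal P(\alpha,G,\oG)$, error $\epsilon$ can be reached deterministically in each of the following ways:
\begin{enumerate}
\item[(a)] with $O(\Lambda^2)$ WPO calls and $O(\Lambda)$ subgradient calls, all of the latter at points of $\mL_0$ and without any use of $\oG$;
\item[(b)] with $O(\Lambda)$ WPO calls and $O(\oL)$ subgradient calls.
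\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta_1:=\min\{\Delta_0/5,\ 50G^2/\alpha\}$. Either $\x_{\rm in}$ or the point of Lemma~\ref{lem:warm} has error at most $\Delta_1$. Start from that point.

(a) Apply Lemma~\ref{lem:stage} with $\Delta_j=2^{1-j}\Delta_1$ for $j=1,2,\dots$, as long as $\Delta_j>\epsilon$. Since $\Delta_j\le50G^2/\alpha$, the stage lengths satisfy $T_j\le306G^2/(\alpha\Delta_j)$. Hence $\sum_jT_j\le612\Lambda$ and $\sum_j8T_j^2=O(\Lambda^2)$.

(b) This is Garber's method with a better starting point. By \cite[Theorem 8]{Garber26}, from an error bound $\Delta_1$ it reaches error $\epsilon$ with $O(\Lambda+\chi)$ WPO calls and $O(\oL+\chi\oG^2/G^2)$ subgradient calls, where $\chi=1+\log(1+\log(1+\alpha\Delta_1/G^2))$. That theorem requires quadratic growth and the bounds $G,\oG$ on the sets $\mL_0,\mU_0$ defined by $\Delta_1$. These sets are contained in ours, and $\chi=O(1)$.
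\end{proof}

\begin{remark}[exact proximal access]
With an exact proximal oracle, a single call satisfies the conclusion of Lemma~\ref{lem:boost}, with $\z=\p$. Part (a) then uses $O(\Lambda)$ calls of each kind. The separation between weak and exact proximal access thus holds under identical assumptions on $F$.
\end{remark}

\subsection{The optimal budgets}
\begin{corollary}\label{cor:region}
There are universal constants $c,C>0$ such that the following holds whenever $0<G\le\oG$ and $\Lambda\ge C$. Say that $(W,S)$ is \emph{sufficient} if some deterministic method with these budgets reaches error $\epsilon$ on all of $\mathcal P(\alpha,G,\oG)$.
\begin{enumerate}
\item[(i)] If $(W,S)\ge C(\Lambda,\oL)$ or $(W,S)\ge C(\Lambda^2,\Lambda)$ coordinatewise, then $(W,S)$ is sufficient.
\item[(ii)] If $(W,S)$ is sufficient, then $(W,S)\ge c(\Lambda,\oL)$ or $(W,S)\ge c(\Lambda^2,\Lambda)$.
\item[(iii)] For randomized methods with expected error at most $\epsilon$, (ii) holds with $(\Lambda/\log\Lambda,\oL)$ in place of $(\Lambda,\oL)$.
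\end{enumerate}
For both kinds of methods, the least possible value of $W+S$ is
\[
\Theta\left(\min\left\{\frac{G^4}{\alpha^2\epsilon^2},\ \frac{\oG^2}{\alpha\epsilon}\right\}\right).
\]
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:nonsmooth}. Theorems~\ref{thm:det} and~\ref{thm:rand} show that $W>c_0\Lambda^2/2$ or $S>c_0\oL/2$. Together with (i), this gives the formula for $W+S$. Remark~\ref{rem:classical} gives $S=\Omega(\Lambda)$.

It remains to bound $W$ alone. By \cite[Theorems 2 and 5]{Garber26}, even with unlimited first-order calls, deterministic methods need $\Omega(\Lambda)$ $1$-fold sparse projections and randomized methods need $\Omega(\Lambda/\log\Lambda)$. We check that those instances belong to our class. Their objectives are $\alpha$-strongly convex, with subgradients of norm at most $3G/4+\alpha\norm\x$. Their feasible sets lie in a ball of radius $O(G/(\alpha\sqrt\Lambda))$ around the origin. One additional oracle call supplies $\x_{\rm in}$, and we may take $\Delta_0=O(G^2/(\alpha\sqrt\Lambda))$. Then $\alpha\norm\x=O(G\Lambda^{-1/4})$ on $\mU_0$. For large $\Lambda$ the instances therefore lie in $\mathcal P(\alpha,G,G)\subseteq\mathcal P(\alpha,G,\oG)$.
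\end{proof}

\end{document}
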